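\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\sT}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{Rank-one nonsymmetric matrix estimation with spherical priors: a short proof of the replica formula}
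\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two independent vectors are drawn uniformly from high-dimensional spheres, and their outer product is observed in Gaussian noise.
Luneau, Macris and Barbier showed that the average mutual information of this model converges to a replica-symmetric variational formula.
We give a short and self-contained proof of their theorem, for all values of the parameters.
One integration by parts on the sphere and one in the noise show that the overlaps nearly solve the stationarity equations of the formula.
With a little side information these equations have a single admissible solution, and integrating the I-MMSE relation ends the proof.
Neither concentration of the free entropy nor random matrix theory is needed.
\end{abstract}

\section{Introduction}\label{sec:intro}

Recovering a rank-one matrix $\bU\bV^{\sT}$ from a noisy copy is the basic statistical model of principal component analysis.
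In high dimension it has a phase transition, which can be read from the singular vectors of the data \cite{BGN} or from the mutual information between the data and the signal.
The replica method predicts that this mutual information, divided by the dimension, tends to the value of a two-dimensional variational problem \cite{LKZ}.
When $\bU$ and $\bV$ have independent and identically distributed (i.i.d.) entries, the prediction is a theorem \cite{Miolane,BMM}.

Luneau, Macris and Barbier \cite{LMB} established the formula for vectors that are uniform on spheres.
They used the adaptive interpolation method \cite{BM}, which obtains an upper and a lower bound along two paths defined by differential equations.
Chen \cite{Chen} gave a second proof by identifying the limit with the weak solution of a Hamilton--Jacobi equation.
Both methods have been carried to far more general models \cite{Reeves,CMX}.
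Both require the free entropy to concentrate around its mean, and both require the limit for a decoupled vector channel as a separate input.
Other routes start from substantial theorems.
One may compare the spherical prior with a Gaussian one and invoke the i.i.d.\ result.
One may also view the partition function as a rectangular spherical integral \cite{PM,Fu}, which calls for the asymptotics of such integrals and of the spectrum of the data.

\emph{How much of this machinery does the spherical problem need?}
We show that it needs none of it.
On the sphere, integration by parts gives an exact identity between the overlaps of three replicas.
A standard variance estimate turns this identity into two quadratic equations, and these determine the overlaps.
There is no adaptive path, no vector channel to solve first, and no split into upper and lower bounds.
Beyond calculus and elementary properties of mutual information, the only tools are Gaussian integration by parts and the divergence theorem on the sphere.

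Section~\ref{sec:setting} recalls the model and the results of \cite{LMB}.
Section~\ref{sec:proof} contains the whole proof of the variational formula, and Section~\ref{sec:conclusion} discusses the scope of the argument.
The appendix deduces the formula for the minimum mean square error (MMSE).

\section{Problem setting and main results}\label{sec:setting}

Fix positive numbers $\Theta\triangleq(\lambda,\alpha_u,\alpha_v,\rho_u,\rho_v)$, and dimensions $n_u,n_v$ such that $n_u/n\to\alpha_u$ and $n_v/n\to\alpha_v$ as $n\to\infty$.
The vector $\bU$ is uniform on the sphere of radius $\sqrt{\rho_un_u}$ in $\R^{n_u}$, the vector $\bV$ is uniform on the sphere of radius $\sqrt{\rho_vn_v}$ in $\R^{n_v}$, and $\bZ\in\R^{n_u\times n_v}$ has i.i.d.\ standard Gaussian entries.
The three are independent, and the data are
\begin{equation}\label{eq:model}
\bY=\sqrt{\frac{\lambda}{n}}\,\bU\bV^{\sT}+\bZ\;.
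\end{equation}
We write $\cdot$ and $\Vert\cdot\Vert$ for the Euclidean inner product and norm, taken entrywise for matrices.

\subsection{Variational formula for the average mutual information}

\begin{theorem}[Luneau, Macris and Barbier \cite{LMB}]\label{thm:main}
Let
\[
i_\Theta(m_u,m_v)\triangleq\frac{\lambda\alpha_u\alpha_v}{2}(\rho_u-m_u)(\rho_v-m_v)
+\frac{\alpha_u}{2}\ln(1+\lambda\alpha_v\rho_um_v)
+\frac{\alpha_v}{2}\ln(1+\lambda\alpha_u\rho_vm_u)\;.
\]
Then
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\frac{I(\bU,\bV;\bY)}{n}
=\adjustlimits\inf_{m_u\in[0,\rho_u]}\sup_{m_v\in[0,\rho_v]}i_\Theta(m_u,m_v)\;.
\end{equation}
\end{theorem}

\subsection{Minimum mean square error}

The effective signal-to-noise ratio of \eqref{eq:model} and its limit are
\[
\tau_n\triangleq\lambda\rho_u\rho_v\frac{n_un_v}{n^2}\;,\qquad
\tau\triangleq\lambda\rho_u\rho_v\alpha_u\alpha_v\;.
\]
In this notation, and with $a_+\triangleq\max\{a,0\}$, the second result of \cite{LMB} takes the following form.

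\begin{theorem}[Luneau, Macris and Barbier \cite{LMB}]\label{thm:mmse}
The inf-sup in \eqref{eq:main} has exactly one solution, namely
\[
m_u^*=\rho_u\frac{(\tau^2-\alpha_u\alpha_v)_+}{\tau(\tau+\alpha_u)}\;,\qquad
m_v^*=\rho_v\frac{(\tau^2-\alpha_u\alpha_v)_+}{\tau(\tau+\alpha_v)}\;.
\]
Moreover, $\E\Vert\bU\bV^{\sT}-\E[\bU\bV^{\sT}\vert\bY]\Vert^2/(n_un_v)$ converges to $\rho_u\rho_v-m_u^*m_v^*$.
This limit is below $\rho_u\rho_v$ exactly when $\lambda\rho_u\rho_v\sqrt{\alpha_u\alpha_v}>1$.
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The plan is to identify the overlaps through a fixed-point equation, and then to integrate over the signal-to-noise ratio.
This plan is classical for spin glasses at high temperature, where the equation comes from the cavity method; see \cite{Talagrand}, or \cite{MRS} for a recent version.
Cavity computations for matrix estimation are carried out in \cite{Miolane,LM}.
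The use of vanishing side information, a unique fixed point and the I-MMSE relation goes back to \cite{DM,DAM}, where the fixed point comes from the analysis of a message passing algorithm.
Proposition~\ref{prop:standard} below is also known, and we include its proof for completeness.
Our contribution is Proposition~\ref{prop:equation}, which derives the equation directly on the sphere, and the observation that no other probabilistic input is required.

\subsection{A channel with side information}

Let $\epsilon\in[0,1]$. To unit vectors $\bu\in\R^{n_u}$ and $\bv\in\R^{n_v}$ we attach
\[
\bs=\bs(\bu,\bv)\triangleq\big(\bu\bv^{\sT},\sqrt\epsilon\,\bu,\sqrt\epsilon\,\bv\big)\in\R^{n_un_v+n_u+n_v}\;,
\qquad\text{so that}\quad\Vert\bs\Vert^2=1+2\epsilon\;.
\]
Put $\bu^1\triangleq\bU/\Vert\bU\Vert$, $\bv^1\triangleq\bV/\Vert\bV\Vert$ and $\bs^1\triangleq\bs(\bu^1,\bv^1)$; these superscripts are labels.
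For $t>0$ and an independent standard Gaussian vector $\bW$, define
\begin{equation}\label{eq:channel}
\bH\triangleq nt\,\bs^1+\sqrt{nt}\,\bW\;,\qquad
I_n(t,\epsilon)\triangleq\frac{I(\bU,\bV;\bH)}{n}\;.
\end{equation}
The quantity in Theorem~\ref{thm:main} is $I(\bU,\bV;\bY)/n=I_n(\tau_n,0)$.

Let $P$ be the product of the uniform laws on the two unit spheres.
Since $\Vert\bs\Vert$ is constant, the posterior law of $(\bu^1,\bv^1)$ given $\bH$ has density $e^{\bH\cdot\bs}/\cZ$ with respect to $P$, where $\cZ\triangleq\int e^{\bH\cdot\bs}dP$.
We write $\langle f\rangle$ for the posterior mean of a bounded function $f(\bu,\bv)$.
Both $\cZ$ and $\langle f\rangle$ are smooth functions of $\bH$ that do not otherwise depend on $t$, with gradients
\begin{equation}\label{eq:gradients}
\nabla\ln\cZ=\langle\bs\rangle\;,\qquad
\nabla\langle f\rangle=\langle f\bs\rangle-\langle f\rangle\langle\bs\rangle\;.
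\end{equation}

Given $\bH$, draw $(\bu^2,\bv^2)$ and $(\bu^3,\bv^3)$ from the posterior, independently of each other and of the signal.
The three \emph{replicas} $(\bu^k,\bv^k)$ are then i.i.d.\ given $\bH$; this is the Nishimori property.
The symbol $\E$ averages over everything, replicas included.
Set $\bs^k\triangleq\bs(\bu^k,\bv^k)$, and define the overlaps $Q_u^{(k\ell)}\triangleq\bu^k\cdot\bu^\ell$ and $Q_v^{(k\ell)}\triangleq\bv^k\cdot\bv^\ell$.
We abbreviate
\[
Q=(Q_u,Q_v)\triangleq\big(Q_u^{(12)},Q_v^{(12)}\big)\in[-1,1]^2\;,\qquad
q=(q_u,q_v)\triangleq\E[Q\vert\bH]=\big(\Vert\langle\bu\rangle\Vert^2,\Vert\langle\bv\rangle\Vert^2\big)\in[0,1]^2\;,
\]
and we measure the fluctuations of $Q$ at fixed $\bH$ by
\[
\delta_n(t)\triangleq\E\vert Q_u-q_u\vert+\E\vert Q_v-q_v\vert\;.
\]

The first assertion below is the I-MMSE relation \cite{GSV}.
The second is the usual effect of side information \cite{Montanari,Barbier}.
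We obtain it from the formula for the derivative of the MMSE \cite{PP}, as is done in stochastic localization \cite{Eldan,EAM}.

\begin{proposition}\label{prop:standard}
Let $G(x,y)\triangleq\frac12(1+2\epsilon-xy-\epsilon x-\epsilon y)$. Then $\partial_tI_n(t,\epsilon)=\E\,G(Q)$. If $\epsilon>0$, we also have
\begin{equation}\label{eq:thermal}
\int_0^\infty\delta_n(t)^4\,dt\leq\frac{144}{n\epsilon}\;.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Let $\Phi$ be a smooth function of $\bH$ with bounded first and second derivatives.
Gaussian integration by parts and $\E[\bs^1\vert\bH]=\langle\bs\rangle$ give
\begin{equation}\label{eq:heat}
\frac{d}{dt}\E\,\Phi
=\E\Big[\Big(n\bs^1+\tfrac12\sqrt{n/t}\,\bW\Big)\cdot\nabla\Phi\Big]
=n\,\E\,\cL\Phi\;,\qquad
\cL\triangleq\langle\bs\rangle\cdot\nabla+\tfrac12\Delta\;.
\end{equation}
By \eqref{eq:gradients}, $\cL\ln\cZ=\frac12(1+2\epsilon+\Vert\langle\bs\rangle\Vert^2)$.
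Since $nI_n=\E[\bH\cdot\bs^1-\ln\cZ]=nt(1+2\epsilon)-\E\ln\cZ$, we get
\begin{equation}\label{eq:immse}
\partial_tI_n=\tfrac12\big(1+2\epsilon-\E\Vert\langle\bs\rangle\Vert^2\big)
=\tfrac12\big(1+2\epsilon-\E[\bs^1\cdot\bs^2]\big)=\E\,G(Q)\;.
\end{equation}

Next, $\cZ$ and $\cZ\langle f\rangle=\int fe^{\bH\cdot\bs}dP$ are both eigenfunctions of $\Delta$ with eigenvalue $1+2\epsilon$.
The product rule reads $\Delta(\cZ\langle f\rangle)=\langle f\rangle\Delta\cZ+2\cZ\,\cL\langle f\rangle$, so $\cL\langle f\rangle=0$.
Therefore \eqref{eq:heat} with $\Phi=\langle f\rangle^2$ becomes
\begin{equation}\label{eq:monotone}
\frac{d}{dt}\E\big[\langle f\rangle^2\big]=n\,\E\Vert\nabla\langle f\rangle\Vert^2\;.
\end{equation}
Let $\bC$ be the posterior covariance matrix of $\bu$.
Sum \eqref{eq:monotone} over $f=u_1,\dots,u_{n_u}$, and keep only the part of the gradient \eqref{eq:gradients} that comes from the block $\sqrt\epsilon\,\bu$ of $\bs$.
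This gives $\frac{d}{dt}\E\,q_u\geq n\epsilon\,\E\Vert\bC\Vert^2$.
As $q_u\in[0,1]$, it follows that $\int_0^\infty\E\Vert\bC\Vert^2dt\leq1/(n\epsilon)$.
On the other hand, $\Vert\bC\Vert\leq\operatorname{tr}\bC\leq1$, so
\[
\E\big[(Q_u-q_u)^2\,\big\vert\,\bH\big]
=\big\Vert\bC+\langle\bu\rangle\langle\bu\rangle^{\sT}\big\Vert^2-\Vert\langle\bu\rangle\Vert^4
=\Vert\bC\Vert^2+2\langle\bu\rangle^{\sT}\bC\langle\bu\rangle\leq3\Vert\bC\Vert\;.
\]
By Jensen's inequality, $(\E\vert Q_u-q_u\vert)^4\leq9\,\E\Vert\bC\Vert^2$.
The same reasoning applies to $\bv$, and \eqref{eq:thermal} follows from $(a+b)^4\leq8(a^4+b^4)$.
\end{IEEEproof}

\subsection{Two equations for the overlaps}

From now on we fix $\epsilon\in(0,1]$ and $T>0$, and we take $t\in(0,T]$.
The letter $K$ stands for constants that depend only on $(\alpha_u,\alpha_v,\epsilon,T)$, and $o_n(1)$ for terms that tend to zero uniformly in $t$.
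Define
\[
A_u(x,y)\triangleq\alpha_ux-t(1-x)(y+\epsilon)\;,\qquad
A_v(x,y)\triangleq\alpha_vy-t(1-y)(x+\epsilon)\;.
\]

\begin{proposition}\label{prop:equation}
We have $\E\big[A_u(Q)^2+A_v(Q)^2\big]\leq K\delta_n(t)+o_n(1)$.
\end{proposition}

\begin{IEEEproof}
By symmetry it is enough to treat $A_u$. Let $g(x,y)$ be a polynomial.

\emph{Integration by parts on the sphere.}
For a fixed $\ba\in\R^{n_u}$, the vector field $\bu\mapsto\ba-(\ba\cdot\bu)\bu$ is tangent to the unit sphere, and its divergence on the sphere is $-(n_u-1)\,\ba\cdot\bu$.
Hence, for smooth $f$ and the uniform measure $d\bu$,
\[
(n_u-1)\int(\ba\cdot\bu)f(\bu)\,d\bu=\int\big(\ba-(\ba\cdot\bu)\bu\big)\cdot\nabla_{\bu}f(\bu)\,d\bu\;.
\]
Given $(\bH,\bv^1,\bu^2,\bv^2)$, the density of $\bu^1$ is proportional to $e^{\bH\cdot\bs(\bu,\bv^1)}$.
Apply the formula with $\ba=\bu^2$ and $f(\bu)=g(\bu\cdot\bu^2,Q_v)\,e^{\bH\cdot\bs(\bu,\bv^1)}$, normalize, and take expectations.
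We find
\begin{equation}\label{eq:sphere}
(n_u-1)\,\E[Q_u\,g(Q)]=\E[g(Q)\,\bH\cdot\bD]+\E\big[(1-Q_u^2)\,\partial_xg(Q)\big]\;,
\end{equation}
where $\bD\triangleq\big(\bw(\bv^1)^{\sT},\sqrt\epsilon\,\bw,0\big)$ is the derivative of $\bs(\cdot,\bv^1)$ in the direction $\bw\triangleq\bu^2-Q_u\bu^1$.

\emph{Integration by parts in the noise.}
Let $\bF$ be a bounded vector-valued function of the first two replicas.
Fix the first replica, which is independent of $\bW$, and average the second one over the posterior.
Gaussian integration by parts and \eqref{eq:gradients} give $\E[\bW\cdot\bF]=\sqrt{nt}\,\E[(\bs^2-\bs^3)\cdot\bF]$.
By \eqref{eq:channel},
\begin{equation}\label{eq:noise}
\E[\bH\cdot\bF]=nt\,\E\big[(\bs^1+\bs^2-\bs^3)\cdot\bF\big]\;.
\end{equation}
We use this with $\bF=g(Q)\bD$. Since $\bs^k\cdot\bD=(\bw\cdot\bu^k)(\bv^1\cdot\bv^k+\epsilon)$ and $\bw\cdot\bu^1=0$,
\[
B\triangleq(\bs^1+\bs^2-\bs^3)\cdot\bD
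=(1-Q_u^2)(Q_v+\epsilon)-\big(Q_u^{(23)}-Q_uQ_u^{(13)}\big)\big(Q_v^{(13)}+\epsilon\big)\;.
\]
Thus \eqref{eq:sphere} and \eqref{eq:noise} combine into the exact identity
\begin{equation}\label{eq:exact}
\E\Big[g(Q)\Big(\frac{n_u-1}{n}\,Q_u-tB\Big)\Big]=\frac1n\,\E\big[(1-Q_u^2)\,\partial_xg(Q)\big]\;.
\end{equation}

\emph{Closing the identity.}
The replicas are i.i.d.\ given $\bH$, so the overlaps of any two distinct replicas are at $L^1$ distance $\delta_n(t)$ from $q$, and hence within $2\delta_n(t)$ of $Q$.
Replacing $Q_u^{(13)}$ and $Q_u^{(23)}$ by $Q_u$, and $Q_v^{(13)}$ by $Q_v$, therefore changes $B$ by at most $K\delta_n(t)$ in $L^1$.
It turns $B$ into
\[
\big(1-Q_u^2-Q_u+Q_u^2\big)(Q_v+\epsilon)=(1-Q_u)(Q_v+\epsilon)\;.
\]
So the factor multiplying $g(Q)$ in \eqref{eq:exact} is within $K\delta_n(t)+o_n(1)$ of $A_u(Q)$ in $L^1$.
Now choose $g=A_u$. Both $g$ and $\partial_xg$ are bounded by $K$ on $[-1,1]^2$, and we obtain $\E[A_u(Q)^2]\leq K\delta_n(t)+o_n(1)$.
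\end{IEEEproof}

Testing an approximate equation against itself is a device familiar from Stein's method for mean-field models \cite{Chatterjee}.
It makes the equations hold for the random overlaps and not just on average.
This is why we never have to control the fluctuations of $\ln\cZ$.

\subsection{Solution of the variational problem}

For $(x,y)\in[0,1]^2$, consider the potential
\[
\psi_{t,\epsilon}(x,y)\triangleq\frac t2(1-x)(1-y)
+\frac{\alpha_u}{2}\ln\Big(1+\frac{t(y+\epsilon)}{\alpha_u}\Big)
+\frac{\alpha_v}{2}\ln\Big(1+\frac{t(x+\epsilon)}{\alpha_v}\Big)\;,
\]
and let $\Psi(t,\epsilon)\triangleq\inf_{x\in[0,1]}\sup_{y\in[0,1]}\psi_{t,\epsilon}(x,y)$.
These definitions also make sense at $\epsilon=0$.
Since $i_\Theta(\rho_ux,\rho_vy)=\psi_{\tau,0}(x,y)$, the right-hand side of \eqref{eq:main} is $\Psi(\tau,0)$.

\begin{proposition}\label{prop:variational}
The system $A_u=A_v=0$ has a unique solution $(x_*,y_*)$ in $[0,1]^2$, and
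\begin{equation}\label{eq:stability}
\vert x-x_*\vert+\vert y-y_*\vert\leq K\big(\vert A_u(x,y)\vert+\vert A_v(x,y)\vert\big)
\qquad\text{for all }(x,y)\in[0,1]^2\;.
\end{equation}
Moreover, $\partial_t\Psi(t,\epsilon)=G(x_*,y_*)$.
\end{proposition}

\begin{IEEEproof}
The system is equivalent to $x=\phi_u(y)$ and $y=\phi_v(x)$, where
\[
\phi_u(y)\triangleq\frac{t(y+\epsilon)}{\alpha_u+t(y+\epsilon)}\;,\qquad
\phi_v(x)\triangleq\frac{t(x+\epsilon)}{\alpha_v+t(x+\epsilon)}\;.
\]
These are increasing, concave, $K$-Lipschitz maps from $[0,1]$ to $(0,1)$.
So $\phi\triangleq\phi_u\circ\phi_v$ is concave and has a fixed point $x_*\in(0,1)$. Put $y_*\triangleq\phi_v(x_*)$.
The function $x-\phi(x)$ is convex and vanishes at $x_*$, so its difference quotient at $x_*$ is smallest for $x=0$:
\begin{equation}\label{eq:slope}
\frac{x-\phi(x)}{x-x_*}\geq\frac{\phi(0)}{x_*}\geq\frac{\phi_u(0)}{\phi_u(1)}\geq\frac{\epsilon}{2}
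\qquad\text{for all }x\in[0,1]\setminus\{x_*\}\;.
\end{equation}
This proves uniqueness. It also gives $\phi'(x_*)<1$, so $(x_*,y_*)$ is smooth in $t$ by the implicit function theorem.
Furthermore,
\[
\vert x-x_*\vert\leq\frac2\epsilon\big(\vert x-\phi_u(y)\vert+K\vert y-\phi_v(x)\vert\big)\;,\qquad
\vert y-y_*\vert\leq\vert y-\phi_v(x)\vert+K\vert x-x_*\vert\;.
\]
As $\vert A_u\vert\geq\alpha_u\vert x-\phi_u(y)\vert$ and $\vert A_v\vert\geq\alpha_v\vert y-\phi_v(x)\vert$, we get \eqref{eq:stability}.

We turn to $\psi=\psi_{t,\epsilon}$, whose partial derivatives are $\partial_x\psi=\frac t2(y-\phi_v(x))$ and $\partial_y\psi=\frac t2(x-\phi_u(y))$.
The function $\psi(x_*,\cdot)$ is strictly concave and stationary at $y_*$, so $\sup_y\psi(x_*,y)=\psi(x_*,y_*)$.
By \eqref{eq:slope},
\[
\frac{d}{dx}\psi\big(x,\phi_v(x)\big)=\frac t2\big(x-\phi(x)\big)\phi_v'(x)
\]
has the sign of $x-x_*$. Hence $\sup_y\psi(x,y)\geq\psi(x,\phi_v(x))>\psi(x_*,y_*)$ for every $x\neq x_*$.
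We conclude that $\Psi(t,\epsilon)=\psi(x_*,y_*)$.
Since $\partial_x\psi$ and $\partial_y\psi$ vanish at this point, only the explicit dependence on $t$ contributes to the derivative:
\begin{equation}\label{eq:envelope}
\partial_t\Psi=\tfrac12\big[(1-x_*)(1-y_*)+(y_*+\epsilon)(1-x_*)+(x_*+\epsilon)(1-y_*)\big]\;.
\end{equation}
Expanding the right-hand side gives $G(x_*,y_*)$.
\end{IEEEproof}

\subsection{Proof of the limit}

Apply \eqref{eq:stability} at the random point $q\in[0,1]^2$.
The polynomials $G$, $A_u$ and $A_v$ are $K$-Lipschitz on $[-1,1]^2$, so exchanging $q$ and $Q$ in any of them costs at most $K\delta_n(t)$ in $L^1$.
The three propositions and the bound $\delta_n\leq4$ give
\[
\vert\partial_tI_n(t,\epsilon)-\partial_t\Psi(t,\epsilon)\vert
\leq\E\vert G(Q)-G(x_*,y_*)\vert
\leq K\delta_n(t)+K\,\E\big[\vert A_u(Q)\vert+\vert A_v(Q)\vert\big]
\leq K\sqrt{\delta_n(t)}+o_n(1)\;.
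\]
By \eqref{eq:thermal} and H\"older's inequality, the integral of the right-hand side over $(0,T]$ tends to zero.
Both $I_n(t,\epsilon)$ and $\Psi(t,\epsilon)$ vanish as $t\to0$, so $I_n(\cdot,\epsilon)\to\Psi(\cdot,\epsilon)$ uniformly on $(0,T]$.

It remains to remove the side information.
Given the signal, the last two blocks of $\bH$ are independent of the first, so they add at most their own mutual information with the signal.
This is at most the relative entropy of their conditional law with respect to pure noise, which equals $nt\epsilon$.
Also, $0\leq\partial_\epsilon\psi_{t,\epsilon}\leq t$. Therefore
\[
0\leq I_n(t,\epsilon)-I_n(t,0)\leq t\epsilon\;,\qquad
0\leq\Psi(t,\epsilon)-\Psi(t,0)\leq t\epsilon\;.
\]
Letting $n\to\infty$ and then $\epsilon\to0$ shows that, for every $T>0$,
\begin{equation}\label{eq:uniform}
\lim_{n\to\infty}\ \sup_{0<t\leq T}\vert I_n(t,0)-\Psi(t,0)\vert=0\;.
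\end{equation}
The function $\Psi(\cdot,0)$ is continuous and $\tau_n\to\tau$. Hence $I_n(\tau_n,0)\to\Psi(\tau,0)$, which is \eqref{eq:main}.
\hfill\IEEEQEDclosed

\section{Conclusion}\label{sec:conclusion}

Two features of the spherical model make the proof short.
First, the prior allows an integration by parts in which one replica moves towards another.
The resulting identity \eqref{eq:exact} involves only overlaps and holds at finite $n$, so no comparison with a smaller or a decoupled system is needed.
Second, the map $\phi$ is concave.
Any amount of side information then removes the uninformative fixed point and leaves a single candidate for the overlaps.
Their concentration around a deterministic value, which is an ingredient of the adaptive interpolation proof, is here a consequence of the argument.

The second feature also limits the method.
For sparse priors, or for tensors of order three and higher, the fixed-point equations can have several solutions even with side information.
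Stationarity alone does not choose between them.
The methods of \cite{Miolane,BMM,Reeves,CMX} make this choice, and we do not claim to replace them in that generality.

\appendices

\section{Proof of Theorem~\ref{thm:mmse}}

Set $\epsilon=0$. The map $\phi$ from the proof of Proposition~\ref{prop:variational} becomes $\phi(x)=t^2x/(\alpha_u\alpha_v+t(t+\alpha_u)x)$. Let
\[
x_*(t)\triangleq\frac{(t^2-\alpha_u\alpha_v)_+}{t(t+\alpha_u)}\;,\qquad
y_*(t)\triangleq\phi_v(x_*(t))=\frac{(t^2-\alpha_u\alpha_v)_+}{t(t+\alpha_v)}\;.
\]
Then $\phi(x_*)=x_*$, and $x-\phi(x)$ has the sign of $x-x_*$ on $(0,1]$.
These two facts are all that was used to solve the inf-sup in that proof.
So $x_*$ is the only minimizer in the definition of $\Psi(t,0)$, and $y_*$ is the only corresponding maximizer.
Taking $t=\tau$ gives the stated values of $m_u^*$ and $m_v^*$.

The computation \eqref{eq:envelope} yields $\partial_t\Psi(t,0)=\frac12(1-x_*y_*)$ for $t\neq\sqrt{\alpha_u\alpha_v}$.
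The formula extends to that point because $\Psi(\cdot,0)$ and $x_*y_*$ are continuous.
By \eqref{eq:immse} and \eqref{eq:monotone}, $I_n(\cdot,0)$ is concave.
For small $\eta>0$, its derivative at $\tau_n$ thus lies between its difference quotients on $[\tau_n-\eta,\tau_n]$ and on $[\tau_n,\tau_n+\eta]$.
Using \eqref{eq:uniform} and then letting $\eta\to0$, we obtain $\partial_tI_n(\tau_n,0)\to\partial_t\Psi(\tau,0)$.
Finally, by \eqref{eq:immse},
\[
\frac{\E\Vert\bU\bV^{\sT}-\E[\bU\bV^{\sT}\vert\bY]\Vert^2}{n_un_v}
=2\rho_u\rho_v\,\partial_tI_n(\tau_n,0)
\longrightarrow\rho_u\rho_v\big(1-x_*(\tau)y_*(\tau)\big)=\rho_u\rho_v-m_u^*m_v^*\;.
\]
The product $m_u^*m_v^*$ is positive exactly when $\tau^2>\alpha_u\alpha_v$, that is, when $\lambda\rho_u\rho_v\sqrt{\alpha_u\alpha_v}>1$.
\hfill\IEEEQEDclosed

\end{document}
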